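# Finite and generic point identification of non pecuniary costs in an additive extended Roy model without exclusion restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an extended Roy model with any number of sectors, in which one continuous covariate shifts all potential earnings and all non pecuniary costs in unknown ways. Utility is quasi-linear. Potential earnings are the sum of a function of the covariate, a skill independent of the covariate, and a forecast error independent of the agent's information. We assume smoothness, finite moments, and linear independence of the sector shares on every subinterval. We impose no exclusion restriction, large support, monotonicity or parametric distribution. We show that the change in costs between two values of the covariate has a finite identified set, whose size is bounded in terms of the number of sectors alone. The same holds for cost levels if forecast errors are symmetric. For generic skill densities, cost levels, earnings effects and differences in uncertainty across sectors are point identified without symmetry. Examples show that neither genericity nor symmetry can be dropped from these statements. Under perfect foresight, finiteness extends to nonadditive earnings, provided the mean effect of the covariate, as a function of earnings, lies in a known finite dimensional space.

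**Keywords:** Roy model, non pecuniary costs, exclusion restrictions, imperfect foresight, nonparametric identification, role models.

## Introduction

Women choose majors in science, technology, engineering and mathematics (STEM) less often than men, and role models influence this choice. They may do so by raising what women expect to earn in STEM, or by lowering the non pecuniary cost of entering it. The two channels call for different policies.

Henry, Méango and Mourifié (2023) set out to measure this cost in an extended Roy model, and their analysis brings out three obstacles. First, the natural shifters of choice, such as the share of women on the faculty, cannot be excluded from the earnings equations. They therefore assume that utilities are stochastically monotone in the shifter, and obtain bounds. Second, the answer depends on what students are assumed to know. Their estimated lower bounds are significant under perfect foresight and uninformative without it. Third, dissimilar majors are pooled into two sectors.

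This paper addresses all three obstacles in the additive version of the model. Potential earnings in Sector $d=0,\dots,J$ are
$$Y_d=\psi_d(Z)+\eta_d+\varepsilon_d .$$
The agent knows the scalar shifter $Z$ and her skills $\eta$, which are independent of $Z$. The forecast errors $\varepsilon_d$ are independent of her information. She maximizes expected earnings net of a cost $c_d(Z)$. The functions $\psi_d$ and $c_d$, the joint distribution of skills and the distributions of forecast errors are all unknown. The analyst observes choices and realized earnings as $Z$ ranges over an interval, which may be arbitrarily short.

Under smoothness and moment conditions, and a relevance condition on the sector shares, we prove the following.

1. For every distribution of the data, the effect of the shifter on costs, $c(z)-c(\tilde z)$, has a finite identified set. So does the level $c(z)$, if forecast errors are symmetric. The bound depends only on $J$ (Theorem 1).
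2. For generic skill densities, the costs $c$, the earnings effects $\psi'$, and the differences across sectors in all cumulants of the forecast errors are point identified (Theorem 2). The same is true with two sectors and normal skills, if each skill is correlated with comparative advantage (Proposition 1).
3. Under perfect foresight, finiteness does not require additivity. It is enough that the mean effect of $Z$ on earnings, as a function of earnings, lie in a known finite dimensional space (Theorem 3). The exclusion restriction corresponds to dimension zero.

The starting point is the observation, central to Henry et al. (2023), that expected utility in the chosen sector is a maximum. Applying the envelope theorem to all powers of this maximum removes the skill distribution and leaves one identity between moment series. Costs enter this identity as exponents, and earnings effects as coefficients. The main technical step shows that such an identity has a bounded number of solutions in the exponents, whatever the series are, as long as no part of the sum vanishes by itself. Movement in the sector shares rules out such vanishing.

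### Related Literature

Heckman and Honoré (1990) identify the Roy model without costs from variation in prices or regressors. In models with costs, Bayer, Khan and Timmins (2011) restrict the supports or the dependence of potential earnings. Eisenhauer, Heckman and Vytlacil (2015) and Lee and Park (2023) use excluded variables. Mourifié, Henry and Méango (2020) and Henry et al. (2023) replace exclusion with monotonicity.

Two papers are closest to this one. D'Haultfœuille and Maurel (2013) recover the cost in a two-sector model with imperfect foresight from the first moment of earnings. Their formula requires the earnings effects, which they obtain from exclusion restrictions or at infinity. Lee and Lewbel (2013) identify earnings effects without either device, under a rank condition, in a competing risks model. That model is a Roy model with no costs and no forecast errors. Lemma 1 combines the envelope relations behind these two results, and its proof builds on Appendix C of Henry et al. (2023). Related relations are used to estimate skill prices by Adão (2016) and Böhm (2020). The contribution here is to solve the nonlinear problem in which costs, earnings effects and forecast errors are unknown together.

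Selection without exclusion is also studied by Honoré and Hu (2020), Pan, Wang, Zhang and Zhou (2024) and Kim and Lee (2025), all with linear outcome equations. Cunha, Heckman and Navarro (2005) separate uncertainty from heterogeneity with panel data and a factor structure. We use one outcome per person.

Lemma 2 is an analogue of finiteness theorems for unit equations. The closest precedent we know is Evertse and Zannier (2008), who treat powers of algebraic series.

### Outline

Section 1 treats imperfect foresight and contains the main results. Section 2 treats perfect foresight with nonadditive earnings. Section 3 discusses scope and limitations. All proofs are in the appendix.

## 1. Extended Roy model with imperfect foresight

There are $J+1\ge2$ sectors. The analyst knows the distribution $\pi$ of $(Y,D,Z)$, where $D\in\{0,\dots,J\}$ is the chosen sector and $Y$ is realized earnings or log earnings. The shifter $Z$ takes values in an open interval $\mathcal Z$, and every subinterval has positive probability. Throughout, subintervals are nonempty and open. Other covariates are held fixed.

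**Assumption 1** (Potential outcomes). *We have $Y=Y_D$, where $Y_d=\psi_d(Z)+\eta_d+\varepsilon_d$. The functions $\psi_d$ are continuously differentiable. The vector $\eta=(\eta_0,\dots,\eta_J)$ is independent of $Z$. All $\eta_d$ and $\varepsilon_d$ have finite moments of every order.*

**Assumption 2** (Information). *The vector $(Z,\eta,D)$ is measurable with respect to the agent's information $\mathcal I$. Each $\varepsilon_d$ has mean zero and is independent of $\mathcal I$.*

**Assumption 3** (Selection). *Almost surely, $D$ maximizes $\mathbb E[Y_d-c_d(Z)\mid\mathcal I]$ over $d$. The functions $c_d$ are continuously differentiable, and $c_0=0$.*

Skills may be arbitrarily dependent across sectors and need not have a density. Costs may have either sign, and ties may be broken in any way. Perfect foresight is the case $\varepsilon_d=0$, but the analyst does not know whether it holds. After centering the shocks, the quasi-linear simulation design of Henry et al. (2023) is of this form.

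Write
$$m_{d,k}(z):=\mathbb E[Y^k1\{D=d\}\mid Z=z],\qquad p_d:=m_{d,0}.$$
Let $\Pi$ be the set of distributions for which all $m_{d,k}$ are finite and have continuously differentiable versions. We always use these versions. The last assumption concerns only the observed shares.

**Assumption 4** (Relevance). *The functions $p_0,\dots,p_J$ are linearly independent on every subinterval of $\mathcal Z$.*

With two sectors, this says that the STEM share is not constant on any subinterval.

### 1.1. The envelope identity

We collect moments in the formal power series
$$\varphi_d(s|z):=\sum_{k\ge0}m_{d,k}(z)\frac{s^k}{k!},\qquad \chi_d(s):=\sum_{k\ge0}\mathbb E[\varepsilon_d^k]\frac{s^k}{k!}.$$
They need not converge (see Appendix A). The first is observed and the second is not.

A *structure* consists of functions $(\psi,c)$, random variables and an information set satisfying Assumptions 1–3. It *rationalizes* $\pi$ if $(Y,D,Z)$ has distribution $\pi$.

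**Lemma 1** (Envelope identity). *Any structure that rationalizes $\pi\in\Pi$ satisfies, for all $z\in\mathcal Z$,*
$$\sum_{d=0}^J\frac{e^{-sc_d(z)}}{\chi_d(s)}\Big(\partial_z\varphi_d(s|z)-s\,\psi_d'(z)\,\varphi_d(s|z)\Big)=0.\tag{1.1}$$

The term in parentheses is the change in Sector $d$ earnings moments, net of the effect of $Z$ on those who stay. It therefore describes the earnings of those who enter or leave. The factor in front converts their realized earnings into expected utility. Switchers are indifferent, so these flows cancel across sectors.

The coefficient of $s$ in (1.1) gives
$$\partial_z\mathbb E[Y\mid Z=z]=\sum_d p_d(z)\psi_d'(z)+\sum_d p_d'(z)c_d(z).$$
For $J=1$, this is the identity of D'Haultfœuille and Maurel (2013). It is one equation in $2J+1$ unknowns. Each higher coefficient adds an equation at every $z$, but also brings in new moments of the forecast errors.

### 1.2. The set of cost functions that rationalize the data

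**Definition 1** (Identified set). *For $\pi\in\Pi$, let $\mathcal C(\pi)$ be the set of cost functions $c=(c_1,\dots,c_J)$ of the structures that rationalize $\pi$. Let $\mathcal C^{\rm sym}(\pi)$ be the subset obtained from structures in which each $\varepsilon_d$ is symmetrically distributed.*

Whatever $\psi_d'(z)$ may be, the term in parentheses in (1.1) lies in an observed space of dimension at most two. This leads to the following algebraic statement.

**Lemma 2** (Finiteness of exponents). *Let $n\ge2$ and $m\ge1$, and let $V_1,\dots,V_n$ be subspaces of $\mathbb C[[s]]$ of dimension at most $m$. Let $\mathcal S$ be the set of $\gamma\in\mathbb C^n$ with $\gamma_1=0$ for which there are $v_i\in V_i$ such that*
$$\sum_{i=1}^n e^{\gamma_is}v_i=0$$
*and no nonempty proper subsum vanishes. Then $\mathcal S$ has at most $N(n,m)$ elements, where $N(n,m)$ is finite and depends only on $n$ and $m$. One can take $N(2,m)=m^2$.*

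The series $\chi_d$ are the same at all values of $Z$. They can therefore be eliminated by writing (1.1) at $J+1$ values and taking a determinant. Lemma 2 applies to the expansion of this determinant.

**Theorem 1** (Finite identified set under imperfect foresight). *There is a finite number $N_J$, depending only on $J$, such that for every $\pi\in\Pi$ satisfying Assumption 4 and all $z,\tilde z\in\mathcal Z$:*

1. *the set $\{c(z)-c(\tilde z):c\in\mathcal C(\pi)\}$ has at most $N_J$ elements;*
2. *the set $\{c(z):c\in\mathcal C^{\rm sym}(\pi)\}$ has at most $N_J$ elements.*

*One can take $N_1=16$.*

In major choice, the first set describes the effect of role models on costs. The second describes the costs themselves. It covers perfect foresight and normal forecast errors with unknown sector specific variances. Beyond the observable Assumption 4, the theorem involves no rank, completeness or genericity condition.

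#### Point identification

Let $\mathcal D$ be the set of continuous probability densities $f$ on $\mathbb R^{J+1}$ such that $\sup_x(1+|x|)^k|f(x)|<\infty$ for all $k$. With the topology given by these norms, $\mathcal D$ is completely metrizable. A subset is *generic* if it contains a countable intersection of dense open sets. Generic sets are dense, by Baire's theorem.

**Theorem 2** (Generic point identification). *Fix continuously differentiable $(\psi,c)$, and put $v_d:=\psi_d-c_d$. Suppose that the vector $(v_d-v_0)_{d\ge1}$ is not constant on any subinterval. There is a generic set $\mathcal G\subseteq\mathcal D$ with the following property.*

*Let $\pi$ be generated by a structure with these functions, with a skill density in $\mathcal G$, and with any forecast errors allowed by Assumptions 1 and 2. Then $\pi\in\Pi$, and every structure that rationalizes $\pi$ has the same $c$, the same $\psi'$, and the same ratios $\chi_d/\chi_0$.*

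Only the true structure is required to be generic. Its competitors range over the whole model. The proof also shows that few moments are needed. For a dense set of tuples $(z_0,\dots,z_J)$, the coefficients of (1.1) up to order $2(J+1)^2$ at these points determine all $c(z_i)$ and $\psi'(z_i)$. With two sectors, this means moments up to order eight, and their slopes, at two points.

The ratio $\chi_d/\chi_0$ gives the differences in cumulants of the forecast errors, starting with $\operatorname{Var}\varepsilon_d-\operatorname{Var}\varepsilon_0$. Under the conditions of Theorem 2, the data thus reveal whether STEM earnings are harder to forecast. A shock common to all sectors and independent of everything else cannot be classified as known or unknown, since it does not affect choices.

#### Normal and extreme value skills

A generic set may miss any given parametric family, so we check two standard ones. Normal skills give the classical Roy model. Gumbel log skills correspond to the Fréchet specification used by Hsieh, Hurst, Jones and Klenow (2019). In both cases, competing structures may have any skill distribution.

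**Proposition 1.** *Let $\pi$ be generated by a structure and satisfy Assumption 4.*

1. *If $J=1$ and $\eta$ is normal with $\operatorname{Cov}(\eta_d,\eta_1-\eta_0)\ne0$ for $d=0,1$, then the conclusion of Theorem 2 holds.*
2. *If the $\eta_d$ are independent Gumbel variables with a common scale, then $c(z)-c(\tilde z)$ is the same for all $c\in\mathcal C(\pi)$. If the true forecast errors are also symmetric, then $\mathcal C^{\rm sym}(\pi)$ is a singleton.*

#### Sharpness of the conclusions

The next result shows that finiteness cannot be improved to uniqueness in Theorem 1, and that the second part of that theorem fails without symmetry.

**Proposition 2.** *Let $J=1$ and $\mathcal Z=(0,1)$. There are distributions $\pi_1,\pi_2\in\Pi$ satisfying Assumption 4 such that:*

1. *both $c_1(z)=z$ and $c_1(z)=2z$ rationalize $\pi_1$ with perfect foresight;*
2. *the function $c_1(z)=1+a-z$ belongs to $\mathcal C(\pi_2)$ for every $a\in[0,1]$.*

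## 2. Extended Roy model with perfect foresight

When agents know their potential earnings, no forecast errors have to be eliminated. We can then allow the effect of the shifter to differ across individuals, and weaken the relevance condition.

### 2.1. Behavioral model specification

Let $b_1,\dots,b_q$, with $q\ge0$, be known measurable functions of at most polynomial growth.

**Assumption 1′** (Potential outcomes). *We have $Y=Y_D(Z)$. The random functions $z\mapsto Y_d(z)$ are continuously differentiable and jointly independent of $Z$. The suprema of $|Y_d|$ and $|Y_d'|$ over compact subsets of $\mathcal Z$ have finite moments of every order. For some unknown functions $a_{dj}$,*
$$\mathbb E[Y_D'(Z)\mid Y,D,Z]=\sum_{j=1}^q a_{Dj}(Z)\,b_j(Y).$$

An exclusion restriction gives $q=0$. Additive earnings give $q=1$ and $b_1=1$. The location and scale model $Y_d(z)=\psi_d(z)+\sigma_d(z)\eta_d$, with $\sigma_d>0$, gives $q=2$ and $(b_1(y),b_2(y))=(1,y)$. Larger spaces let role models affect different parts of the earnings distribution differently.

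**Assumption 3′** (Selection). *Almost surely, $D$ maximizes $Y_d(Z)-c_d(Z)$. The functions $c_d$ are continuously differentiable, and $c_0=0$.*

**Assumption 4′** (Relevance). *No nonempty proper group of sectors has a total share that is constant on a subinterval.*

### 2.2. The set of cost functions that rationalize the data

**Definition 1′** (Identified set under perfect foresight). *For $\pi\in\Pi$, let $\mathcal C'(\pi)$ be the set of cost functions of the models that satisfy Assumptions 1′ and 3′ and generate $\pi$.*

**Theorem 3** (Finite identified set under perfect foresight). *If $\pi\in\Pi$ satisfies Assumption 4′, then for every $z\in\mathcal Z$ the set $\{c(z):c\in\mathcal C'(\pi)\}$ has at most $N(J+1,q+1)$ elements. With two sectors, it has at most $(q+1)^2$.*

For two sectors and $q=0$, we recover point identification under exclusion. Adding finitely many unknown direct effects at each $z$ may create new solutions, but never a continuum of cost values.

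## 3. Discussion

The reason Henry et al. (2023) turn to bounds is that role models affect both earnings and preferences. Theorems 1 and 2 show that the two effects can nevertheless be separated in the additive model, up to finitely many alternatives for cost changes and exactly for generic skills. This requires neither perfect foresight nor pooling into two sectors.

The two sets of assumptions are not nested. We drop monotonicity and sign restrictions. In exchange, we need a continuous shifter, costs that do not depend on earnings in the chosen units, and restrictions on how the shifter enters earnings. Under imperfect foresight, we also need forecast errors to be fully independent of the agent's information, which rules out shifters that change the precision of forecasts. As in any extended Roy model, tastes have no unobserved individual component.

The results concern identification only. Higher moments and their derivatives may be poorly estimated, and we do not develop an inference procedure. The constants $N_J$ and $N(n,m)$ have not been optimized.

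## Appendix A. Formal power series and algebraic tools

For a field $K$ of characteristic zero, $K[[s]]$ is the ring of formal power series and $K((s))$ is its field of fractions. Expectations and derivatives in $z$ are taken coefficient by coefficient. Thus $\mathbb E[e^{sX}]$ means $\sum_k\mathbb E[X^k]s^k/k!$, and it factors over independent summands.

We use three known facts.

**(A1)** Series $f_1,\dots,f_k\in K[[s]]$ are linearly dependent over $K$ if and only if their Wronskian $\operatorname{Wr}(f_1,\dots,f_k)$ is zero (Bostan and Dumas, 2010).

**(A2)** A subset of $\mathbb C^n$ defined by any family of polynomial equations of degree at most $\Delta\ge1$ has at most $\Delta^n$ isolated points. This is a form of Bézout's inequality (Heintz and Schnorr, 1980).

**(A3)** A semialgebraic family of sets of dimension at most $l$, indexed by a set of dimension $k$, has a union of dimension at most $k+l$. A semialgebraic subset of an affine space that has lower dimension than the space lies in the zero set of a nonzero polynomial (Bochnak, Coste and Roy, 1998).

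## Appendix B. Proofs of results in the main text

### Proof of Lemma 1

We treat both models at once. In Section 1, put $X_d(z):=\psi_d(z)+\eta_d$. In Section 2, put $X_d(z):=Y_d(z)$ and $\varepsilon_d:=0$. In both cases $Y=X_D(Z)+\varepsilon_D$, and each $\varepsilon_d$ is independent of $(X,Z,D)$.

Let $M(z):=\max_d\{X_d(z)-c_d(z)\}$. By independence and the selection rule,
$$\mathbb E[e^{sM(z)}]=\sum_d\frac{e^{-sc_d(z)}}{\chi_d(s)}\varphi_d(s|z)\tag{B.1}$$
for almost every $z$ under the law of $Z$, hence on a dense set. Both sides have continuous coefficients, so (B.1) holds everywhere. In particular, every $\mathbb E[M(z)^k]$ is differentiable.

The right derivative $M_+'(z)$ is the largest value of $X_d'(z)-c_d'(z)$ among maximizing sectors, and the left derivative $M_-'(z)$ is the smallest. By dominated convergence,
$$\partial_z\mathbb E[M(z)^k]=\mathbb E[kM(z)^{k-1}M'_+(z)]=\mathbb E[kM(z)^{k-1}M'_-(z)].$$
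The case $k=1$ shows that $M_+'(z)=M_-'(z)$ almost surely, for each $z$. Since $X$ is independent of $Z$, it follows that $M_+'(Z)=X_D'(Z)-c_D'(Z)$ almost surely, however ties are broken. For almost every $z$, the derivative of the left side of (B.1) is therefore
$$s\sum_d\frac{e^{-sc_d(z)}}{\chi_d(s)}\,\mathbb E\big[(X_d'(Z)-c_d'(Z))e^{sY}1\{D=d\}\mid Z=z\big].$$
Differentiate the right side of (B.1) and cancel the terms in $c_d'$. This gives, for almost every $z$,
$$\sum_d\frac{e^{-sc_d(z)}}{\chi_d(s)}\Big(\partial_z\varphi_d(s|z)-s\,\mathbb E[X_d'(Z)e^{sY}1\{D=d\}\mid Z=z]\Big)=0.\tag{B.2}$$
In Section 1, $X_d'=\psi_d'$. Then (B.2) is (1.1), and it extends to all $z$ by continuity. ∎

### Proof of Lemma 2

**Step 1: Two terms.** Let $V,W\subseteq\mathbb C[[s]]$ be nonzero subspaces with bases $v_1,\dots,v_k$ and $w_1,\dots,w_l$. For a field $K\supseteq\mathbb C$, write $KV$ for the $K$-span of $V$ in $K[[s]]$. We claim that there is a nonzero $P\in\mathbb C[t]$ of degree $kl$, depending only on $V$ and $W$, such that $P(t)=0$ whenever $t\in K$ and $e^{ts}v\in KW$ for some nonzero $v\in KV$.

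The differential operator $Lf:=\operatorname{Wr}(w_1,\dots,w_l,f)$ has order $l$ and annihilates $KW$. Its leading coefficient is $\omega:=\operatorname{Wr}(w_1,\dots,w_l)\ne0$. Hence
$$e^{-ts}L(e^{ts}v_j)=t^l\omega v_j+\text{lower powers of }t,$$
with coefficients in $\mathbb C[[s]]$. The Wronskian of these $k$ series is a polynomial in $t$. Its leading term is $t^{kl}\operatorname{Wr}(\omega v_1,\dots,\omega v_k)$, which is nonzero by (A1). At any $t$ as in the claim, the $k$ series are dependent over $K$, so this Wronskian vanishes. Take for $P$ the coefficient of a power of $s$ that occurs in the leading term.

The case $K=\mathbb C$ gives $N(2,m)=m^2$.

**Step 2: Exponents that vary along a curve.** Let $K$ be the function field of an irreducible complex curve. Let $R$ be the $K$-span of $\mathbb C[[s]]$, which is a subring of $K[[s]]$. We claim that if $t_1,\dots,t_r\in K$ are distinct modulo $\mathbb C$, then
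$$\sum_i g_ie^{t_is}=0\ \text{ with all }g_i\in R\quad\Longrightarrow\quad g_1=\dots=g_r=0.$$
We shorten relations with a derivation, a classical device in differential algebra (compare Ax, 1971).

Take a shortest counterexample, so that $r\ge2$ and all $g_i\neq0$. Let $\partial$ be a nonzero derivation of $K$ over $\mathbb C$. Its kernel is $\mathbb C$, because $K$ has transcendence degree one. Acting on coefficients, $\partial$ is a derivation of $K((s))$ with kernel $\mathbb C((s))$, and it preserves $R$.

Applying $\partial$ gives $\sum_ih_ie^{t_is}=0$, where $h_i:=\partial g_i+s(\partial t_i)g_i\in R$. Thus
$$\sum_{i\ge2}(g_1h_i-h_1g_i)e^{t_is}=0,$$
and minimality gives $g_1h_2=h_1g_2$. This says that $\partial$ annihilates $g_2e^{t_2s}/(g_1e^{t_1s})$. Hence $e^{(t_2-t_1)s}s^kg_2=fg_1$ for some $k\ge0$ and $f\in\mathbb C[[s]]$. Both $s^kg_2$ and $fg_1$ lie in $K$-spans of finitely many complex series. By Step 1, $t_2-t_1$ is algebraic over $\mathbb C$, so it belongs to $\mathbb C$. This is a contradiction.

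**Step 3: Minimal relations are isolated.** Fix a basis $(v_{ij})_j$ of each $V_i$. For a nonempty set $B$ of pairs $(i,j)$, let $I(B)$ be the set of first indices. Let $X_B$ be the set of $\gamma\in\mathbb C^{I(B)}$, with first coordinate zero, for which the series $e^{\gamma_is}v_{ij}$, $(i,j)\in B$, are linearly dependent. By (A1), dependence is equivalent to
$$\det\Big[\big(\tfrac{d}{ds}+\gamma_i\big)^kv_{ij}\Big]_{0\le k<|B|,\ (i,j)\in B}=0.\tag{B.3}$$
Each coefficient in $s$ is a polynomial in $\gamma$ of degree at most $(nm)^2$. By (A2), $X_B$ has at most $(nm)^{2n}$ isolated points.

Call $B$ a *circuit at* $\gamma\in\mathbb C^n$ if its series are dependent and no proper subfamily is. In that case, the restriction of $\gamma$ to $I(B)$, shifted to have first coordinate zero, is a point $\gamma^B\in X_B$. We show that this point is isolated.

Otherwise, $\gamma^B$ lies on an irreducible curve contained in $X_B$. Let $K$ be the function field of this curve and $t_i\in K$ its coordinate functions. The first coordinate is zero and some coordinate is not constant, so the $t_i$ fall into at least two classes modulo $\mathbb C$. By (B.3) and (A1), the series $e^{t_is}v_{ij}$ satisfy a nontrivial relation over $K$. By Step 2, the part of this relation in each class vanishes. Hence some proper subset $B'\subset B$ is dependent over $K$. The determinant (B.3) for $B'$ then vanishes on the whole curve, and in particular at $\gamma^B$. This contradicts the minimality of $B$.

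**Step 4: Counting.** Let $\gamma\in\mathcal S$. Join $i$ and $i'$ by an edge if both belong to $I(B)$ for some circuit $B$ at $\gamma$. Every linear relation in a finite family of vectors is a sum of relations supported on circuits. The subsum of $\sum_ie^{\gamma_is}v_i$ over any connected component therefore vanishes. By the definition of $\mathcal S$, the graph is connected.

By Step 3, the difference $\gamma_i-\gamma_{i'}$ along an edge belongs to a set of at most $2^{nm}(nm)^{2n}$ numbers that does not depend on $\gamma$. A spanning tree and the differences along its edges determine $\gamma$. Hence
$$|\mathcal S|\le n^{n-2}\big(2^{nm}(nm)^{2n}\big)^{n-1}.\qquad∎$$

### Proof of Theorem 1

If a family of continuous functions takes at most $N$ values at each point of a dense set, it does so at every point. Indeed, $N+1$ functions with distinct values at a point have distinct values nearby. It therefore suffices to work on a dense set.

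**Step 1: Regular tuples.** Write $p'=(p_0',\dots,p_J')$. For a set $T$ of permutations of $\{0,\dots,J\}$, define the multilinear form
$$P_T(x_0,\dots,x_J):=\sum_{\tau\in T}\operatorname{sgn}(\tau)\prod_{i=0}^Jx_{i,\tau(i)}.$$
Call $(z_0,\dots,z_J)$ *regular* if $p'(z_1),\dots,p'(z_J)$ are linearly independent and $P_T(p'(z_0),\dots,p'(z_J))\ne0$ for every nonempty proper $T$. We show that regular tuples form a dense open set.

Let $H:=\{x\in\mathbb R^{J+1}:\sum_dx_d=0\}$. On every subinterval, the vectors $p'(z)$ span $H$. Indeed, if $\lambda\cdot p'=0$ there, then $\lambda\cdot p=\kappa\sum_dp_d$ for a constant $\kappa$. Assumption 4 then gives $\lambda_d=\kappa$ for all $d$.

A nonzero multilinear form on a power of $H$ cannot vanish on a product of spanning sets. Its values at the vectors $p'(z_i)$ are therefore nonzero on a dense open set. This applies to a determinant on $H^J$, and it remains to check that $P_T$ is nonzero on $H^{J+1}$.

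Since transpositions generate all permutations, there are $\tau\in T$ and $i\ne j$ with $\tau\circ(i\,j)\notin T$. Denote the coordinate vectors by $e_d$. Take $x_i=x_j=e_{\tau(i)}-e_{\tau(j)}$, and $x_l=e_{\tau(l)}-e_{\tau(i)}$ for all other $l$. Only $\tau$ and $\tau\circ(i\,j)$ give nonzero products, so $P_T=\pm1$.

**Step 2: Changes in costs.** Fix a regular tuple. For a structure that rationalizes $\pi$, put
$$g_{id}(s):=\partial_z\varphi_d(s|z_i)-s\psi_d'(z_i)\varphi_d(s|z_i).$$
This series has constant term $p_d'(z_i)$. It lies in a space of dimension at most two determined by $\pi$.

By Lemma 1, the square matrix $(e^{-sc_d(z_i)}g_{id})$ annihilates the vector $(1/\chi_d)_d$. Its determinant is therefore zero:
$$\sum_\tau e^{\gamma_\tau s}\operatorname{sgn}(\tau)\prod_ig_{i,\tau(i)}=0,\qquad\gamma_\tau:=-\sum_ic_{\tau(i)}(z_i).\tag{B.4}$$
Each product lies in a space of dimension at most $2^{J+1}$ determined by $\pi$. By regularity, every nonempty proper subsum has a nonzero constant term. By Lemma 2, the vector $(\gamma_\tau-\gamma_{\rm id})_\tau$ takes at most $N((J+1)!,2^{J+1})$ values.

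For $i,d\ge1$, choose $\tau$ with $\tau(0)=0$ and $\tau(i)=d$. Then
$$\gamma_{\tau\circ(0\,i)}-\gamma_\tau=c_d(z_i)-c_d(z_0)=:\Delta_{id}.$$
The same bound therefore applies to the array $\Delta$. This proves part 1. For $J=1$, the bound is $N(2,4)=16$.

**Step 3: Levels.** Suppose that forecast errors are symmetric, so that each $\chi_d$ is even. Fix one of the possible arrays $\Delta$, and set $\Delta_{i0}:=0$.

The matrix $(e^{-s\Delta_{id}}g_{id})$, with $1\le i\le J$ and $0\le d\le J$, annihilates the vector with entries $e^{-sc_d(z_0)}/\chi_d$. At $s=0$, it has rank $J$ and kernel spanned by $(1,\dots,1)$. Its signed maximal minors $C_0,\dots,C_J$ are thus all nonzero, and Cramer's rule gives
$$e^{-sc_d(z_0)}\frac{\chi_0(s)}{\chi_d(s)}=\frac{C_d(s)}{C_0(s)}.$$
Divide this equation by the same equation at $-s$:
$$e^{-2sc_d(z_0)}\,C_0(s)C_d(-s)=C_0(-s)C_d(s).$$
Each minor lies in a space of dimension at most $J!\,2^J$ determined by $\pi$ and $\Delta$. By Lemma 2 with $n=2$, the number $c_d(z_0)$ takes at most $(J!\,2^J)^4$ values for each $\Delta$. This proves part 2.

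For $J=1$, the same manipulation applies to (1.1) at $z_0$ alone. It gives
$$e^{-2sc_1(z_0)}g_{01}(s)g_{00}(-s)=g_{01}(-s)g_{00}(s).$$
The products are nonzero and lie in observed spaces of dimension at most four, so the bound is again $16$. ∎

### Proof of Theorem 2

We first record a comparison identity. For the true structure, put
$$U_d(s|z):=\mathbb E[e^{sM(Z)}1\{D=d\}\mid Z=z],\qquad F_d:=\partial_zU_d-sv_d'U_d .$$
Then $\varphi_d=\chi_de^{sc_d}U_d$.

If $\eta$ has density $f\in\mathcal D$, each coefficient of $U_d$ is the integral of $(x_d+v_d(z))^kf(x)/k!$ over the set where $x_e-x_d\le v_d(z)-v_e(z)$ for all $e$. This integral is continuously differentiable in $z$, and its derivative consists of integrals over that set and its faces. Hence $\pi\in\Pi$, and the coefficients of $U_d$ and $F_d$ at any $z$ are continuous linear functionals of $f$.

Mark a competing structure with tildes, and define
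$$\delta_d:=c_d-\tilde c_d,\qquad a_d:=\psi_d'-\tilde\psi_d',\qquad\rho_d:=\frac{\chi_d/\tilde\chi_d}{\chi_0/\tilde\chi_0}.$$
We have $\delta_0=0$ and $\rho_0=1$. Since forecast errors have mean zero, $\rho_d=1+O(s^2)$. Lemma 1, applied to each structure, gives
$$\sum_dF_d=0,\qquad\sum_d\rho_d\,e^{s\delta_d(z)}\big(F_d+s\,a_d(z)U_d\big)=0.\tag{B.5}$$

Now fix $(z_0,\dots,z_J)$ such that the vectors $(v_d(z_i)-v_0(z_i))_d$ are distinct, and such that, for each $i$, the numbers $v_d'(z_i)$ are not all equal. By hypothesis, such tuples are dense. We use the subscript $i$ for evaluation at $z_i$.

Put $r:=2(J+1)^2$. Let $\mathcal A$ be the affine space of arrays $(U_{id},F_{id})$ of real polynomials of degree at most $r$ such that, for each $i$,
$$\sum_dU_{id}(0)=1,\qquad\sum_dF_{id}=0.$$
Truncation of the series defines a continuous affine map $\mathcal T:\mathcal D\to\mathcal A$.

**Step 1: The image of $\mathcal T$ affinely spans $\mathcal A$.** Take $\eta_d=\log\lambda_d+G_d$, where $\lambda_d>0$ and the $G_d$ are independent standard Gumbel variables. This density belongs to $\mathcal D$. Put $\ell_i(\lambda):=\sum_d\lambda_de^{v_d(z_i)}$ and $w_i:=\log\ell_i$.

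The shares are $p_{id}=\lambda_de^{v_d(z_i)}/\ell_i$, with derivatives $p_{id}'=p_{id}(v_{id}'-\sum_ep_{ie}v_{ie}')$. The maximum is independent of the choice and is distributed as $w_i+G_0$. Hence
$$U_{id}=p_{id}\,e^{sw_i}\Gamma(1-s),\qquad F_{id}=p_{id}'\,e^{sw_i}(1-s)\Gamma(1-s).\tag{B.6}$$
Dividing $U$ by $\Gamma(1-s)$ and $F$ by $(1-s)\Gamma(1-s)$, modulo $s^{r+1}$, is a linear bijection that preserves $\mathcal A$. It thus suffices to consider the truncated arrays $(p_{id}e^{sw_i},\,p_{id}'e^{sw_i})$.

Suppose that a linear functional is constant on these arrays. Let $\alpha_{ikd}$ and $\beta_{ikd}$ be its coefficients on $p_{id}w_i^k$ and $p_{id}'w_i^k$. Then $\sum_{i,k}w_i^kh_{ik}(p_i)$ does not depend on $\lambda$, where $p_i=(p_{id})_d$ and
$$h_{ik}(p):=\sum_d\alpha_{ikd}\,p_d+\sum_{d<e}p_dp_e(\beta_{ikd}-\beta_{ike})(v_{id}'-v_{ie}').$$
As a function of $\lambda$, each $h_{ik}(p_i)$ is rational and homogeneous of degree zero, with poles only on $\{\ell_i=0\}$. These hyperplanes are distinct, by the choice of the $z_i$.

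Continue the identity analytically in $\lambda$ around the hyperplane $\{\ell_i=0\}$. Each turn adds $2\pi\sqrt{-1}$ to $w_i$ and changes nothing else. The polynomial $w\mapsto\sum_kw^kh_{ik}(p_i)$ is therefore constant, so $h_{ik}(p_i)=0$ for $k\ge1$. It follows that $\sum_ih_{i0}(p_i)$ is constant. No two terms share a polar hyperplane, so each term has no pole. Being homogeneous of degree zero, it is constant.

As $\lambda$ varies, $p_i$ covers the interior of the simplex. Hence $h_{ik}$ is constant on the simplex, and zero for $k\geq1$. Evaluation at the vertices shows that $\alpha_{ikd}$ does not depend on $d$ and vanishes for $k\ge1$. Evaluation on the edges shows that $\beta_{ikd}=\beta_{ike}$ whenever $v_{id}'\ne v_{ie}'$. Since the $v_{id}'$ are not all equal, $\beta_{ikd}$ does not depend on $d$. The functional is therefore constant on $\mathcal A$, as required.

**Step 2: Arrays that admit a competitor are exceptional.** We count dimensions, as in the identifiability argument of Sontag (2002). Let $\theta:=(\delta_{id},a_{id})_{i,d}$, which has $(J+1)(2J+1)$ free coordinates. Let $\rho_1,\dots,\rho_J$ range over polynomials of degree at most $r$ of the form $1+O(s^2)$. Eliminating $F_{i0}$ from (B.5) gives, for $i=0,\dots,J$,
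$$\sum_{d\ge1}(\rho_de^{s\delta_{id}}-1)F_{id}+\sum_{d\ge0}s\,a_{id}\,\rho_de^{s\delta_{id}}U_{id}\equiv0\pmod{s^{r+1}}.\tag{B.7}$$
For fixed $(\theta,\rho)$, the $i$th congruence is a linear system in the $i$th block of the array. In that block, the coefficients of $F_{i1},\dots,F_{iJ}$ and the nonconstant coefficients of the $U_{id}$ vary freely.

Let $j\in\{2,\dots,r+1\}$ be the smallest order of vanishing at zero among the $\rho_d-1$, with $j=r+1$ if they are all zero. The rank of the $i$th system is:

- at least $r$ if some $\delta_{id}\ne0$, because the multiplier of $F_{id}$ then has order one;
- at least $r-1$ if some $a_{id}\ne0$, because the multiplier of $U_{id}$ then has order one;
- at least $r+1-j$ otherwise.

Note that $r-1\ge r+1-j$. For $\theta\ne0$, the set of solutions in $\mathcal A$ is therefore empty or has codimension at least $(r-1)+J(r+1-j)$. The vectors $\rho$ with a given $j$ form a set of dimension $J(r+1-j)$. By (A3), the arrays that satisfy (B.7) for some $\rho$ and some $\theta\ne0$ form a set of dimension at most
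$$\dim\mathcal A+(J+1)(2J+1)-(r-1)=\dim\mathcal A-J.$$
They lie in the zero set of a nonzero polynomial on $\mathcal A$. Multiply this polynomial by $\det(F_{id}(0))_{1\le i,d\le J}$, and call the product $Q$.

**Step 3: Conclusion.** By Step 1, the convex set $\mathcal T(\mathcal D)$ has nonempty interior in $\mathcal A$. Hence $Q(\mathcal Tf_1)\ne0$ for some $f_1\in\mathcal D$. Along the segment from any $f\in\mathcal D$ to $f_1$, the function $Q\circ\mathcal T$ is a nonzero polynomial. The open set $\{f:Q(\mathcal Tf)\ne0\}$ is therefore dense.

For $f$ in this set, every competitor has $\theta=0$, by Step 2. The untruncated identity (B.5) then reads $\sum_{d\ge1}(\rho_d-1)F_{id}=0$ for each $i$. The matrix $(F_{id})_{1\le i,d\le J}$ is invertible, so $\rho_d=1$ for all $d$.

Let $\mathcal G$ be the intersection of these dense open sets over a countable dense family of tuples. For $f\in\mathcal G$, the functions $\delta_d$ and $a_d$ vanish on a dense subset of $\mathcal Z$. By continuity, they vanish everywhere. ∎

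### Proof of Proposition 1

In both cases, the explicit formulas for $U_d$ show that $\pi\in\Pi$. Hence (B.5) holds for every competing structure.

**Part 1.** Write $\eta_d=\mu_d+r_d\xi+\zeta$, where $\xi$ is the standardized version of $\eta_1-\eta_0$ and $\zeta$ is independent of $\xi$. By hypothesis, $r_0r_1\ne0$. Sector 0 is chosen when $\xi<t(z)$, where $t$ is an affine function of $v_0-v_1$. By Assumption 4, the set where $t'\ne0$ is open and dense.

Let $\Phi$ be the standard normal distribution function, and put $\Lambda:=\Phi/\Phi'$. With $A_d:=e^{s(v_d+\mu_d)+r_d^2s^2/2}\,\mathbb E[e^{s\zeta}]$, we have
$$U_0=A_0\,\Phi(t-r_0s),\qquad U_1=A_1\,\Phi(r_1s-t).$$
Since $F_1=-F_0$, it follows that $t'U_0=F_0\Lambda(t-r_0s)$ and $t'U_1=F_0\Lambda(r_1s-t)$. Where $t'(z)\ne0$, identity (B.5) becomes
$$\rho_1(s)e^{s\delta_1(z)}=\frac{t'+s\,a_0\Lambda(t-r_0s)}{t'-s\,a_1\Lambda(r_1s-t)}=:H_z(s).$$
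The meromorphic function $H_z(s)H_z(-s)$ has Taylor series $\rho_1(s)\rho_1(-s)$. It therefore does not depend on $z$.

As $x\to+\infty$, we have $\log\Lambda(x)=x^2/2+O(1)$ and $\Lambda(-x)=x^{-1}-x^{-3}+O(x^{-5})$. By the second expansion, any factor in which the argument of $\Lambda$ tends to $-\infty$ has exact order $1$, $s^{-1}$ or $s^{-2}$. Hence, as $s\to+\infty$,
$$\log|H_z(s)H_z(-s)|=1\{a_0\ne0\}\frac{(|r_0|s+t)^2}{2}-1\{a_1\ne0\}\frac{(|r_1|s-t)^2}{2}+O(\log s).$$
The coefficient of $s$ is
$$t(z)\big(|r_0|\,1\{a_0(z)\ne0\}+|r_1|\,1\{a_1(z)\ne0\}\big),$$
and it cannot depend on $z$. On the set where $t'\neq0$, the first factor takes infinitely many values and the second at most four. The coefficient must therefore be zero.

Thus $a_0=a_1=0$ on the dense set where $tt'\ne0$. There $\rho_1e^{s\delta_1}=1$, which gives $\delta_1=0$ and $\rho_1=1$. Continuity completes the proof.

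**Part 2.** Rescale $Y$ so that the Gumbel scale is one, and fix a regular tuple. By (B.6), identity (B.5) reduces to
$$\sum_d\rho_de^{s\delta_{id}}\big(p_{id}'(1-s)+s\,a_{id}p_{id}\big)=0,\qquad i=0,\dots,J.$$
Expand the determinant as in (B.4). The coefficients of the exponentials are now polynomials in $s$, and no nonempty proper subsum vanishes. Exponentials with distinct exponents are linearly independent over the polynomials, so all exponents coincide. Hence $\delta_{id}$ does not depend on $i$. By density and continuity, each $\delta_d$ is constant.

Cramer's rule now shows that $\rho_de^{s\delta_d}$ is a rational function of $s$. If both structures have symmetric forecast errors, $\rho_d$ is even. Then $e^{2s\delta_d}$ is rational, so $\delta_d=0$. ∎

### Proof of Proposition 2

Let $Z$ be uniform on $(0,1)$ and independent of the other variables introduced below.

**Part 1.** Let $\xi$ be uniform on $(0,1)$ and known to the agent. Consider the two specifications
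$$(Y_0,Y_1,c_1(Z))=(\xi,\ 2\xi,\ Z)\qquad\text{and}\qquad(Y_0,Y_1,c_1(Z))=(Z-\xi,\ 2\xi,\ 2Z).$$
In both, Sector 1 is chosen when $\xi>Z$, and then $Y=2\xi$. Given $Z=z$ and $D=0$, both $\xi$ and $z-\xi$ are uniform on $(0,z)$. The two specifications thus generate the same distribution $\pi_1$.

**Part 2.** Fix $a\in[0,1]$. Let $\xi,\xi'$ be standard exponential and let $\beta$ be Bernoulli with mean $1-a$, all independent. The agent knows $(Z,\xi)$. Put
$$Y_0=a(\xi-Z)+\beta\xi',\qquad Y_1=2-\xi,\qquad c_1(z)=1+a-z.$$
Assumptions 1–3 hold with $\varepsilon_0=\beta\xi'-(1-a)$ and $\varepsilon_1=0$. The expected utility gain from Sector 1 is $(1+a)(Z-\xi)$, so $D=1$ when $\xi<Z$.

Given $Z=z$ and $D=0$, the variable $\xi-z$ is standard exponential. The moment generating function of $Y$ is then
$$\frac1{1-as}\Big(a+\frac{1-a}{1-s}\Big)=\frac1{1-s},$$
which is the decomposition of the exponential law used by Gaver and Lewis (1980). Hence the distribution $\pi_2$ of the data does not depend on $a$.

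In both parts, all $m_{d,k}$ are smooth and $p_1$ is strictly monotone. Thus $\pi_1$ and $\pi_2$ belong to $\Pi$ and satisfy Assumption 4. ∎

### Proof of Theorem 3

Fix versions of the observed series $\mathbb E[b_j(Y)e^{sY}1\{D=d\}\mid Z=z]$. Let $V_d(z)$ be the span of $\partial_z\varphi_d(s|z)$ and of $s$ times these $q$ series. Its dimension is at most $q+1$.

Let $c\in\mathcal C'(\pi)$. By (B.2) and Assumption 1′, for almost every $z$ there are $g_d\in V_d(z)$, with constant terms $p_d'(z)$, such that
$$\sum_de^{-sc_d(z)}g_d=0.\tag{B.8}$$
Let $O$ be the set of $z$ at which no nonempty proper subsum of $\sum_dp_d'(z)$ vanishes. By Assumption 4′, it is open and dense. For $z\in O$, no nonempty proper subsum of (B.8) vanishes.

Suppose that $N(J+1,q+1)+1$ elements of $\mathcal C'(\pi)$ have distinct values at some point. By continuity, they have distinct values throughout a subinterval of $O$. This subinterval has positive probability, so it contains a point at which (B.8) holds for all of them. This contradicts Lemma 2. Finally, $N(2,q+1)=(q+1)^2$. ∎

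## References

Adão, R. (2016). Worker heterogeneity, wage inequality, and international trade: Theory and evidence from Brazil. Working paper, MIT.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268.

Bayer, P., S. Khan and C. Timmins (2011). Nonparametric identification and estimation in a Roy model with common nonpecuniary returns. *Journal of Business and Economic Statistics* 29, 201–215.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Böhm, M. (2020). The price of polarization: Estimating task prices under routine-biased technical change. *Quantitative Economics* 11, 761–799.

Bostan, A. and P. Dumas (2010). Wronskians and linear independence. *American Mathematical Monthly* 117, 722–727.

Cunha, F., J. Heckman and S. Navarro (2005). Separating uncertainty from heterogeneity in life cycle earnings. *Oxford Economic Papers* 57, 191–261.

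D'Haultfœuille, X. and A. Maurel (2013). Inference on an extended Roy model, with an application to schooling decisions in France. *Journal of Econometrics* 174, 95–106.

Eisenhauer, P., J. Heckman and E. Vytlacil (2015). The generalized Roy model and the cost-benefit analysis of social programs. *Journal of Political Economy* 123, 413–443.

Evertse, J.-H. and U. Zannier (2008). Linear equations with unknowns from a multiplicative group in a function field. *Acta Arithmetica* 133, 159–170.

Gaver, D. and P. Lewis (1980). First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability* 12, 727–745.

Heckman, J. and B. Honoré (1990). The empirical content of the Roy model. *Econometrica* 58, 1121–1149.

Heintz, J. and C.-P. Schnorr (1980). Testing polynomials which are easy to compute. *Proceedings of the 12th ACM Symposium on Theory of Computing*, 262–272.

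Henry, M., R. Méango and I. Mourifié (2023). Role models and revealed gender-specific costs of STEM in an extended Roy model of major choice. arXiv:2005.09095, version of July 2023.

Honoré, B. and L. Hu (2020). Selection without exclusion. *Econometrica* 88, 1007–1029.

Hsieh, C.-T., E. Hurst, C. Jones and P. Klenow (2019). The allocation of talent and U.S. economic growth. *Econometrica* 87, 1439–1474.

Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Lee, J. H. and B. G. Park (2023). Nonparametric identification and estimation of the extended Roy model. *Journal of Econometrics* 235, 1087–1113.

Lee, S. and A. Lewbel (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* 29, 905–919.

Mourifié, I., M. Henry and R. Méango (2020). Sharp bounds and testability of a Roy model of STEM major choices. *Journal of Political Economy* 128, 3220–3283.

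Pan, Z., Z. Wang, J. Zhang and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12, 553–583.
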